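\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ox}{\otimes}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}

\title{Discriminating sign-free Gibbs states:\\ the multiple Chernoff distance in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrimination of $r$ Gibbs states of a quantum spin system on a large cube in $\ZZ^\nu$, with free boundary conditions. When the spins do not interact, Li's theorem identifies the optimal error exponent with the multiple quantum Chernoff distance.

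We extend this theorem to translation-invariant, summable interactions that are pairwise sign-free. In every dimension and at every positive temperature, the error exponent exists and equals the smallest pairwise Chernoff distance per site. The sign-free condition holds for all i.i.d.\ ensembles. It also holds for Hamiltonians whose local terms are stoquastic in a common product basis, such as transverse-field Ising and ferromagnetic Heisenberg models. It cannot be omitted: for some finite-range interactions on $\ZZ^2$, the error decays faster than the Chernoff distance predicts, by a factor in the exponent arbitrarily close to the largest possible value $2$.

The proof rests on a one-shot lower bound for the error probability. In this bound, a comparison of mixed moments of Hamiltonians replaces the operator inequalities between states that are used for spin chains.
\end{abstract}

\section{Introduction}
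\label{sec:intro}

Suppose that a quantum system is in thermal equilibrium, and that its Hamiltonian and temperature are known to be one of $r$ candidates. We may measure the whole system once, and we must then name the candidate. How fast does the minimal average error probability $P_e^*$ decrease with the number $n$ of sites?

If the sites do not interact, the hypotheses are tensor powers $\rho_1^{\ox n},\ldots,\rho_r^{\ox n}$. The answer is then expressed through the quantum Chernoff distance
\[
C(\rho,\sigma):=\max_{0\le s\le1}\{-\log\tr\rho^s\sigma^{1-s}\}.
\]
Audenaert et al.~\cite{ACMMABV} and Nussbaum and Szko{\l}a~\cite{NS09} settled the case $r=2$. Li~\cite{Li16} proved that for every $r$ the error exponent is $\min_{i\ne j}C(\rho_i,\rho_j)$. He asked how far this extends to correlated states, and pointed out that their exponent might differ from the natural generalizations of the Chernoff distance.

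The achievability half of this question is now well understood. Cheng and Liu~\cite{CL26} removed the state-dependent factor from Li's one-shot upper bound, and Lee and Lami~\cite{LL26} found the best universal constant in the reduction to pairs. As a result, the smallest pairwise Chernoff distance is achievable for arbitrary states. What remains is to prove that this distance has a limit per site, and that no test does better.

There are two established routes to such a converse. The first, due to Hiai, Mosonyi and Ogawa~\cite{HMO07,HMO08}, bounds the state from below by a multiple of a product state, in the operator order. This works for finite-range chains and for commuting local terms. In higher dimensions the required imaginary-time estimates break down~\cite{Bouch}, and the closely related weak Gibbs property has recently been disproved~\cite{Pettinari,Wesle}. The second route assumes that $\frac1n\log\tr\rho^s\sigma^{1-s}$ has a differentiable limit~\cite{HMO08,JOPS}. This can be checked for quasi-free states and in high-temperature regimes, but it fails at first-order transitions. For two low-temperature Ising models in opposite fields, the limit has a corner exactly at the optimal value $s=1/2$.

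In this paper we take a third route, which needs neither an operator inequality nor differentiability. It gives the multiple Chernoff theorem for the local Gibbs states of pairwise \emph{sign-free} interactions, in every dimension and at every positive temperature. The interactions are translation invariant and summable, and may have infinite range. The class contains every i.i.d.\ ensemble, so Li's theorem is a special case. It also contains the standard stoquastic models of quantum magnetism, whose local terms do not commute. We then show that the theorem is false for general finite-range interactions on $\ZZ^2$. So the discrepancy that Li anticipated occurs already for Gibbs states.

We mention some further related work. Multiple hypotheses on a chain were studied in~\cite{NS10}, and quasi-free lattice states in~\cite{Mosonyi09,MHOF08}. For large deviations in quantum spin systems see~\cite{LRB,NR,ORB}; the last of these also uses subadditivity. Our sign-free condition is a two-Hamiltonian version of the absence of a sign problem in series-expansion Monte Carlo~\cite{Handscomb,SK}, and the term ``stoquastic'' is from~\cite{BDOT}. The use of a strictly concave log-weight to reach a coexistence region is the idea of generalized canonical ensembles~\cite{CETT}, and powers of a shifted Hamiltonian serve as energy filters in~\cite{SS}. Our counterexample uses Bouch's mechanism of operator growth along trees~\cite{Bouch} and Cao's observation that certain commutator expansions have no cancellations~\cite{Cao}.

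Section~\ref{sec:notation} fixes the setting. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} gives three complements, proved in the Appendix, and some open questions.

\section{Notation and preliminaries}
\label{sec:notation}

All Hilbert spaces are finite dimensional, and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. If a Hermitian operator $A$ is defined on a subspace, then $f(A)$ is computed on that subspace and extended by zero. For a density matrix $\rho$, the power $\rho^0$ is its support projector.

For positive semidefinite $E_1,\ldots,E_r$, not necessarily normalized, set
\[
P_e^*(\{E_1,\ldots,E_r\}):=\min\Big\{\sum_i\tr E_i(\1-M_i):\ M_i\ge0,\ \sum_iM_i=\1\Big\}.
\]
When $E_i=p_i\rho_i$, this is the minimal average error for the prior $(p_i)$. Priors are always strictly positive. Since $\1-M_j\ge M_i$ for $i\ne j$, we have
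\begin{equation}\label{eq:pair}
P_e^*(\{E_1,\ldots,E_r\})\ge P_e^*(\{E_i,E_j\}).
\end{equation}
We use three known bounds. If $E_1=\sum_xxP_x$ and $E_2=\sum_yyQ_y$ are spectral decompositions, then
\begin{equation}\label{eq:binary}
\frac12\sum_{x,y}\min\{x,y\}\tr P_xQ_y\le P_e^*(\{E_1,E_2\})\le\min_{0\le s\le1}\tr E_1^sE_2^{1-s}.
\end{equation}
The first inequality is from~\cite{NS09} and the second from~\cite{ACMMABV}. For general $r$, \cite[Theorem 3.1]{CL26} gives
\begin{equation}\label{eq:CL}
P_e^*(\{E_1,\ldots,E_r\})\le4\sum_{i<j}\min_{0\le s\le1}\tr E_i^sE_j^{1-s}.
\end{equation}

Each site of $\ZZ^\nu$ carries a copy of a Hilbert space $\cH$. Hypothesis $i$ is specified by a nonzero subspace $\cH_i\subseteq\cH$ and an \emph{interaction} $\Phi_i$. By this we mean a translation-invariant family of operators $\Phi_i(X)\ge0$ on $\cH_i^{\ox X}$, indexed by the nonempty finite sets $X\subset\ZZ^\nu$, which is summable in the sense that
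\[
\|\Phi_i\|:=\sum_{X\ni0}\frac{\|\Phi_i(X)\|}{|X|}<\infty.
\]
For finite $\Lambda$, put $A_{i,\Lambda}:=\sum_{X\subseteq\Lambda}\Phi_i(X)$, acting on $\cH_i^{\ox\Lambda}$. Then $0\le A_{i,\Lambda}\le\|\Phi_i\|\,|\Lambda|\,\1$. Throughout, $\Lambda_L:=\{0,\ldots,L-1\}^\nu$ and $n:=L^\nu$. The states to be tested are the local Gibbs states
\[
\rho_{i,L}:=\frac{\exp A_{i,\Lambda_L}}{\tr\exp A_{i,\Lambda_L}}.
\]
Thus $A_{i,\Lambda}$ is minus the Hamiltonian divided by the temperature. Requiring $\Phi_i(X)\ge0$ costs nothing, because adding $\|\Phi_i(X)\|\1$ to a Hermitian term does not change the state. The subspaces $\cH_i$ are there to include states without full rank.

\begin{definition}\label{def:signfree}
The pair $(\Phi_i,\Phi_j)$ is \emph{sign-free} if
\begin{equation}\label{eq:signfree}
\re\tr\big[\Phi_i(X_1)\cdots\Phi_i(X_k)\big]\big[\Phi_j(Y_1)\cdots\Phi_j(Y_l)\big]\ge0
\end{equation}
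for all finite $\Lambda$, all $k,l\ge0$ and all $X_1,\ldots,X_k,Y_1,\ldots,Y_l\subseteq\Lambda$. The two products are formed on $\cH_i^{\ox\Lambda}$ and $\cH_j^{\ox\Lambda}$, respectively, and extended by zero.
\end{definition}

There are two basic classes of examples.

\emph{Commuting terms.} Suppose that the terms of $\Phi_i$ commute with each other, and likewise those of $\Phi_j$. No relation between $\Phi_i$ and $\Phi_j$ is needed. Both products in~\eqref{eq:signfree} are positive semidefinite, so the pair is sign-free. In particular, given arbitrary states $\rho_1,\ldots,\rho_r$, let $\cH_i$ be the support of $\rho_i$. Take $\Phi_i(\{x\})=\log\rho_i+c\1$ with $c$ large, and let all other terms vanish. Then $\rho_{i,L}=\rho_i^{\ox n}$.

\emph{Stoquastic terms.} Suppose that $\cH_i=\cH_j=\cH$, and that in some product basis all terms of both interactions have nonnegative off-diagonal entries. The basis may depend on the site and on the pair. The diagonal entries are nonnegative too, since the terms are positive semidefinite. Hence~\eqref{eq:signfree} holds. With Pauli matrices $\sX,\sY,\sZ$, this covers any two Hamiltonians of the form
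\[
-\sum_{\{x,y\}}\big[J_{x-y}\sZ_x\sZ_y+K_{x-y}(\sX_x\sX_y+\sY_x\sY_y)\big]-\sum_x(h\sZ_x+\Gamma\sX_x),
\]
at any two positive temperatures. Here $J$ and $K$ are summable, $K\ge0$ and $\Gamma\ge0$, while $J$ and $h$ may have either sign.

\section{Results}
\label{sec:results}

The main result is the following extension of \cite[Theorem 1]{Li16}.

\begin{theorem}\label{thm:main}
Let $\nu\ge1$ and $r\ge2$, and let $\Phi_1,\ldots,\Phi_r$ be interactions on $\ZZ^\nu$ such that every pair $(\Phi_i,\Phi_j)$ with $i\ne j$ is sign-free. Then for $i\neq j$ the limit
\[
\psi_{ij}(s):=\lim_{L\to\infty}\frac1n\log\tr\rho_{i,L}^s\rho_{j,L}^{1-s}
\]
exists uniformly in $s\in[0,1]$, with $\psi_{ij}\equiv-\infty$ if $\cH_i\perp\cH_j$. For every prior,
\begin{equation}\label{eq:main}
\lim_{L\to\infty}\frac{-1}n\log P_e^*(\{p_1\rho_{1,L},\ldots,p_r\rho_{r,L}\})=\min_{i\ne j}\overline C_{ij},
\end{equation}
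where
\[
\overline C_{ij}:=\lim_{L\to\infty}\frac1nC(\rho_{i,L},\rho_{j,L})=\max_{0\le s\le1}\{-\psi_{ij}(s)\}.
\]
More generally, for all real $\xi_1,\ldots,\xi_r$,
\begin{equation}\label{eq:weighted}
\lim_{L\to\infty}\frac1n\log P_e^*\big(\{e^{n\xi_i}\rho_{i,L}\}_{i=1}^r\big)
=\max_{i\ne j}\min_{0\le s\le1}\{s\xi_i+(1-s)\xi_j+\psi_{ij}(s)\}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:weighted} determines the whole trade-off among the $r$ error probabilities. Tests with $\tr\rho_{i,L}(\1-M_i)\le e^{-n\xi_i+o(n)}$ for all $i$ exist if and only if its right-hand side is at most zero.

Once the limits $\psi_{ij}$ are known to exist, achievability follows from~\eqref{eq:CL}. For the converse we cut the cube into independent blocks. The sign-free condition does not directly compare the states, or the error probabilities, before and after the cut. It compares the mixed moments of the Hamiltonians. The next theorem shows that this is enough.

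\begin{theorem}\label{thm:oneshot}
Let $\cK_1,\cK_2$ be non-orthogonal subspaces of a Hilbert space. Let $A,A_0\ge0$ act on $\cK_1$ and $B,B_0\ge0$ act on $\cK_2$, all with norm at most $W$. Assume that
\begin{equation}\label{eq:moments}
\tr A^kB^l\ge\tr A_0^kB_0^l\qquad\text{for all integers }k,l\ge0,
\end{equation}
where zeroth powers are the projectors onto $\cK_1$ and $\cK_2$. Put $F(u,v):=\log\tr e^{uA}e^{vB}$ and $F_0(u,v):=\log\tr e^{uA_0}e^{vB_0}$. Suppose that $1\le\Delta\le W$ and
\begin{equation}\label{eq:close}
F-F_0\le\Delta,\qquad\partial_u^2F_0+\partial_v^2F_0\le W\Delta\qquad\text{on }[0,2]^2.
\end{equation}
Then, for any positive multiples $E_1$ of $e^A$ and $E_2$ of $e^B$,
\begin{equation}\label{eq:oneshot}
P_e^*(\{E_1,E_2\})\ge\frac12\exp\big(-10\,W^{2/3}\Delta^{1/3}\big)\min_{0\le s\le1}\tr E_1^sE_2^{1-s}.
\end{equation}
\end{theorem}

In the application, $W$ is of order $n$ and $\Delta$ is an arbitrarily small fraction of $W$. The bound on second derivatives concerns only the cut system. The original system may have macroscopic fluctuations, as it does at phase coexistence.

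The last theorem shows that Theorem~\ref{thm:main} is false without the sign-free condition.

\begin{theorem}\label{thm:counter}
For every $\lambda\ge2$ there are two translation-invariant finite-range interactions on $\ZZ^2$, with $\cH_1=\cH_2=\cH=\mathbb C^8$, such that for all $L\ge2$ and every prior,
\begin{align}
\frac1nC(\rho_{1,L},\rho_{2,L})&\le\lambda+4\log\lambda+38,\label{eq:counterC}\\
\frac{-1}n\log P_e^*(\{p_1\rho_{1,L},p_2\rho_{2,L}\})&\ge2\lambda-6.\label{eq:counterP}
\end{align}
\end{theorem}

The ratio of the two right-hand sides tends to $2$ as $\lambda\to\infty$, and no larger factor is possible for any states. Indeed, for states $\rho=\sum_xxP_x$ and $\sigma=\sum_yyQ_y$ we have $\sum_{x,y}\max\{x,y\}\tr P_xQ_y\le2$. So~\eqref{eq:binary} and the Cauchy--Schwarz inequality give the familiar bound
\[
P_e^*(\{\tfrac12\rho,\tfrac12\sigma\})\ge\tfrac18\big(\tr\rho^{1/2}\sigma^{1/2}\big)^2\ge\tfrac18e^{-2C(\rho,\sigma)}.
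\]

\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:tech} collects the tools. We prove Theorem~\ref{thm:oneshot} in Section~\ref{sec:oneshot} and deduce Theorem~\ref{thm:main} in Section~\ref{sec:exponent}. Sections~\ref{sec:construction} and~\ref{sec:counter} treat Theorem~\ref{thm:counter}.

\subsection{Technical preliminaries}
\label{sec:tech}

Let $A=\sum_aaP_a$ and $B=\sum_bbQ_b$ be Hermitian operators on two non-orthogonal subspaces. Following~\cite{NS09}, we associate with them the nonzero positive measure
\[
\mu_{A,B}:=\sum_{a,b}(\tr P_aQ_b)\,\delta_{(a,b)}.
\]
It satisfies $\int f(a)g(b)\,d\mu_{A,B}=\tr f(A)g(B)$. In particular, $F(u,v)=\log\tr e^{uA}e^{vB}$ is its logarithmic Laplace transform. Under the \emph{tilted} probability measure $e^{ua+vb-F(u,v)}d\mu_{A,B}$, the variables $a$ and $b$ have means $\partial_uF,\partial_vF$ and variances $\partial_u^2F,\partial_v^2F$.

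For a fixed pair $i\ne j$ with $\cH_i\not\perp\cH_j$, write
\[
A_\Lambda:=A_{i,\Lambda},\qquad B_\Lambda:=A_{j,\Lambda},\qquad F_\Lambda(u,v):=\log\tr e^{uA_\Lambda}e^{vB_\Lambda}.
\]

\begin{lemma}\label{lem:cut}
Suppose that~\eqref{eq:signfree} holds. Partition $\Lambda$ into sets $I_1,\ldots,I_m$, and put $A_0:=\sum_tA_{I_t}$ and $B_0:=\sum_tB_{I_t}$. Then $\tr A_\Lambda^kB_\Lambda^l\ge\tr A_0^kB_0^l$ for all $k,l\ge0$. Moreover,
\[
F_\Lambda\ge\sum_tF_{I_t}\quad\text{on }[0,\infty)^2,\qquad\log\tr e^{A_\Lambda}\ge\sum_t\log\tr e^{A_{I_t}}.
\]
\end{lemma}

\begin{proof}
Both mixed moments are real. Expanding the powers writes $\tr A_\Lambda^kB_\Lambda^l$ as a sum of the nonnegative numbers in~\eqref{eq:signfree}. The terms in which each set lies inside a single part add up to $\tr A_0^kB_0^l$. This proves the first claim.

Multiply by $u^kv^l/(k!\,l!)$ and sum over $k$ and $l$. The second claim follows because $\tr e^{uA_0}e^{vB_0}$ factorizes over the parts. The third follows from $A_\Lambda\ge A_0$ and the monotonicity of $\tr\exp$.
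\end{proof}

The next two lemmas are needed only for the counterexample. The first gives a spanning tree of the square that can be grown in many orders; compare~\cite{Bouch}. Let $e_1,e_2$ be the unit vectors of $\ZZ^2$.

\begin{lemma}\label{lem:tree}
Let $\nu=2$. One can assign to each $x\in\Lambda_L\setminus\{0\}$ a parent $\pi(x)\in\{x-e_1,x-e_2\}\cap\Lambda_L$ with the following property. At least $(n-1)!\,e^{-16n}$ orderings of $\Lambda_L\setminus\{0\}$ list every site before its children.
\end{lemma}

\begin{proof}
Let $\operatorname{val}(a)$ be the largest $k$ such that $2^k$ divides $a$, with $\operatorname{val}(0)=\infty$. For $x=(x_1,x_2)\ne0$, set $\pi(x)=x-e_1$ if $\operatorname{val}(x_2)\ge\operatorname{val}(x_1)$, and $\pi(x)=x-e_2$ otherwise. This defines a spanning tree of $\Lambda_L$ rooted at $0$. Let $t_x$ be the number of descendants of $x$, including $x$. By the hook formula for forests~\cite[\S5.1.4, Exercise 20]{Knuth}, the number of orderings in question is $(n-1)!/\prod_{x\ne0}t_x$.

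Call $\max\{\operatorname{val}(x_1),\operatorname{val}(x_2)\}$ the level of $x$. Passing to the parent keeps a coordinate of maximal valuation, so it never lowers the level. Suppose that $x$ has finite level $k$. On the path from a descendant to $x$, the coordinates decrease in unit steps and never equal a multiple of $2^{k+1}$. Hence $t_x\le4^{k+1}$.

There are at most $2n2^{-k}$ sites of level $k$. The other nonzero sites lie on the axes, and there are fewer than $2L$ of them. Therefore
\[
\sum_{x\ne0}\log t_x\le2n\sum_{k\ge0}2^{-k}(k+1)\log4+2L\log L^2\le(8\log4+4)n\le16n.\qedhere
\]
\end{proof}

The second lemma is a form of the observation in~\cite{Cao}. A Pauli string is a tensor product of matrices from $\{\1,\sX,\sY,\sZ\}$.

\begin{lemma}\label{lem:pauli}
Let $U$ be a Pauli string and let $\cG=\cG_0\sqcup\cG_1$ be a set of Pauli strings. Assume that the elements within each class commute, and that no nonempty product of distinct elements of $\cG$ is a multiple of $\1$. For $S\subseteq\cG$ define
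\[
O_S:=(-1)^{|S\cap\cG_1|}\Big(\prod_{g\in S\cap\cG_0}g\Big)\,U\,\Big(\prod_{g\in S\cap\cG_1}g\Big).
\]
These operators are orthogonal in the Hilbert--Schmidt inner product. For $g\in\cG$, the operator $\frac12[g,O_S]$ equals $O_{S\triangle\{g\}}$ if $g$ anticommutes with $O_S$, and is zero otherwise.
\end{lemma}

\begin{proof}
For $S\ne S'$, the product $O_S^\dagger O_{S'}$ is a multiple of a Pauli string other than $\1$, so its trace vanishes. Any $g$ either commutes or anticommutes with $O_S$. In the second case $\frac12[g,O_S]=gO_S=-O_Sg$. The first expression equals $O_{S\triangle\{g\}}$ if $g\in\cG_0$, and the second does if $g\in\cG_1$.
\end{proof}

\subsection{Proof of the one-shot converse bound: Theorem~\ref{thm:oneshot}}
\label{sec:oneshot}

We first locate the pair of energies that dominates the error in the cut system. We then build a polynomial with nonnegative coefficients that behaves like an exponential tilt times a Gaussian window around that pair. The moment inequality forces the original system to have enough weight in the window.

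\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Write $E_1=e^{c_1}e^A$ and $E_2=e^{c_2}e^B$. Put $\mu:=\mu_{A,B}$, $\mu_0:=\mu_{A_0,B_0}$ and $\delta:=(\Delta/W)^{1/3}\in(0,1]$. Both measures are supported in $[0,W]^2$.

\textbf{Step 1}: choosing the center. Let $s\in[0,1]$ minimize
\[
\phi(s):=F_0(s+\delta,1-s+\delta)+sc_1+(1-s)c_2.
\]
Put $u:=s+\delta$ and $v:=1-s+\delta$, so that $u,v\in[\delta,2]$. Let $(a_0,b_0):=\nabla F_0(u,v)\in[0,W]^2$. Then $\phi'(s)=(a_0+c_1)-(b_0+c_2)$. If this number is positive then $s=0$, and if it is negative then $s=1$. In every case
\[
\min\{a_0+c_1,b_0+c_2\}=s(a_0+c_1)+(1-s)(b_0+c_2).
\]
Let $R=R(a,b)$ be the Euclidean distance from $(a,b)$ to $(a_0,b_0)$. For $(a,b)\in[0,W]^2$ we obtain
\begin{align}
\min\{a+c_1,b+c_2\}&\ge\min\{a_0+c_1,b_0+c_2\}+\min\{a-a_0,b-b_0\}\notag\\
&\ge s(a+c_1)+(1-s)(b+c_2)-|(a-a_0)-(b-b_0)|\notag\\
&\ge ua+vb+sc_1+(1-s)c_2-2\delta W-\sqrt2R.\label{eq:minlower}
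\end{align}

\textbf{Step 2}: the polynomial window. Define
\[
\Pi(a,b):=e^{ua_0+vb_0}\Big(1+\frac{a-a_0}{2W}\Big)^{\lceil2Wu\rceil}\Big(1+\frac{b-b_0}{2W}\Big)^{\lceil2Wv\rceil}.
\]
Since $a_0,b_0\le W$, this polynomial in $a$ and $b$ has nonnegative coefficients. By~\eqref{eq:moments},
\begin{equation}\label{eq:Picompare}
\int\Pi\,d\mu\ge\int\Pi\,d\mu_0.
\end{equation}
For $|x|\le\frac12$ we have $x-x^2\le\log(1+x)\le x-x^2/3$. Rounding up an exponent changes the corresponding factor of $\Pi$ by a multiple between $\frac12$ and $\frac32$. Using $\delta\le u,v\le2$, we get
\begin{equation}\label{eq:window}
\tfrac14e^{ua+vb-R^2/W}\le\Pi(a,b)\le\tfrac94e^{ua+vb-\delta R^2/(6W)}\qquad\text{on }[0,W]^2.
\end{equation}

\textbf{Step 3}: transferring the weight. Let $\EE$ and $\EE_0$ denote expectation under $\mu$ and $\mu_0$, each tilted at $(u,v)$. By~\eqref{eq:close}, $\EE_0R^2\le W\Delta$. Equations~\eqref{eq:Picompare} and~\eqref{eq:window}, Jensen's inequality and~\eqref{eq:close} give
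\[
\tfrac94e^{F(u,v)}\,\EE e^{-\delta R^2/(6W)}\ge\tfrac14e^{F_0(u,v)}\,\EE_0e^{-R^2/W}\ge\tfrac14e^{F(u,v)-2\Delta}.
\]
As $\log9\le3\Delta$, it follows that $\EE e^{-\delta R^2/(6W)}\ge e^{-5\Delta}$. Apply Jensen's inequality to the power $\delta^{-2}\ge1$, and recall that $\Delta=\delta^3W$. This yields $\EE e^{-R^2/(6\delta W)}\ge e^{-5\delta W}$. Since $\sqrt2R\le R^2/(6\delta W)+3\delta W$, we conclude that
\begin{equation}\label{eq:weight}
\EE e^{-\sqrt2R}\ge e^{-8\delta W}.
\end{equation}

Finally, combine~\eqref{eq:binary}, \eqref{eq:minlower} and~\eqref{eq:weight}:
\[
2P_e^*(\{E_1,E_2\})\ge\int e^{\min\{a+c_1,b+c_2\}}\,d\mu\ge e^{F(u,v)+sc_1+(1-s)c_2-10\delta W}.
\]
The function $F$ is nondecreasing in each variable, so $F(u,v)\ge F(s,1-s)$. The right-hand side is therefore at least $e^{-10\delta W}\tr E_1^sE_2^{1-s}$. Since $\delta W=W^{2/3}\Delta^{1/3}$, this proves~\eqref{eq:oneshot}.
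\end{proof}

\subsection{Proof of the error exponent}
\label{sec:exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A pair with $\cH_i\perp\cH_j$ contributes zero to both~\eqref{eq:pair} and~\eqref{eq:CL}. So fix a pair with $\cH_i\not\perp\cH_j$, and let $w:=\max\{1,\|\Phi_i\|,\|\Phi_j\|\}$. The functions $F_\Lambda/|\Lambda|$ all take the same finite value at $(0,0)$, and their partial derivatives lie in $[0,w]$. Hence they are uniformly bounded and uniformly Lipschitz on $[0,2]^2$.

For $\ell\le L$, partition $\Lambda_L$ into the $\lfloor L/\ell\rfloor^\nu$ cubes $\Lambda_\ell+\ell y$, $y\in\ZZ^\nu$, that it contains, and the remaining single sites. Let $F_{L,\ell}$ be the sum of $F_I$ over the parts $I$. We need two facts.
\begin{enumerate}
\item[(a)] $F_{\Lambda_L}/n$ converges uniformly on $[0,2]^2$ to a function $f$. Also, $\frac1n\log\tr e^{A_{\Lambda_L}}$ and $\frac1n\log\tr e^{B_{\Lambda_L}}$ converge to finite limits $\kappa_i$ and $\kappa_j$.
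\item[(b)] For every $\epsilon>0$ there is an $\ell$ such that $F_{\Lambda_L}-F_{L,\ell}\le\epsilon n$ on $[0,2]^2$ for all large $L$.
\end{enumerate}
For fixed $\ell$, the functions $F_{L,\ell}/n$ converge uniformly to $F_{\Lambda_\ell}/\ell^\nu$. Lemma~\ref{lem:cut} therefore gives $\liminf_LF_{\Lambda_L}/n\ge F_{\Lambda_\ell}/\ell^\nu$ for every $\ell$. So $F_{\Lambda_L}/n$ converges pointwise to its supremum over $L$, and the Lipschitz bound makes the convergence uniform. The same argument applies to the partition functions, which proves (a). For (b), choose $\ell$ such that $f-F_{\Lambda_\ell}/\ell^\nu\le\epsilon/2$ on $[0,2]^2$.

By (a), the limit
\[
\psi_{ij}(s)=f(s,1-s)-s\kappa_i-(1-s)\kappa_j
\]
exists uniformly in $s$. In particular, $\overline C_{ij}$ exists and has the stated value.

Now fix $\epsilon\in(0,1]$ and take $\ell$ from (b). We apply Theorem~\ref{thm:oneshot} to $A_{\Lambda_L}$ and $B_{\Lambda_L}$, with the cut operators $A_0,B_0$ of the above partition, and with $W=wn$ and $\Delta=\epsilon W$. Here $F_0=F_{L,\ell}$. Lemma~\ref{lem:cut} gives~\eqref{eq:moments}, and (b) gives the first condition in~\eqref{eq:close}. For the second condition, note that $\partial_u^2F_I$ and $\partial_v^2F_I$ are variances of variables with values in $[0,w|I|]$. Thus
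\begin{equation}\label{eq:variance}
\partial_u^2F_0+\partial_v^2F_0\le\sum_Iw^2|I|^2\le W\,w\ell^\nu.
\end{equation}
For large $L$ we have $\Delta\ge w\ell^\nu\ge1$, so all hypotheses hold. With $E_i:=e^{n\xi_i}\rho_{i,L}$, Theorem~\ref{thm:oneshot} yields
\[
P_e^*(\{E_i,E_j\})\ge\tfrac12e^{-10\epsilon^{1/3}wn}\min_{0\le s\le1}\tr E_i^sE_j^{1-s}.
\]
Use~\eqref{eq:pair}, let $L\to\infty$, and then let $\epsilon\to0$. We obtain
\[
\liminf_{L\to\infty}\frac1n\log P_e^*(\{E_1,\ldots,E_r\})\ge\min_{0\le s\le1}\{s\xi_i+(1-s)\xi_j+\psi_{ij}(s)\}
\]
for every pair. The matching upper bound follows from~\eqref{eq:CL} and the uniform convergence in $s$. This proves~\eqref{eq:weighted}.

Inserting a prior multiplies $P_e^*$ by a factor between $\min_ip_i$ and $1$. So the case $\xi_1=\cdots=\xi_r=0$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Construction of the counterexample}
\label{sec:construction}

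Let $\nu=2$ and $L\ge2$. Each site carries three qubits. The first two enter only through diagonal operators, and we regard them as classical labels: a sign $\zeta_x\in\{\pm1\}$ and a direction $d_x\in\{1,2\}$. The Pauli matrices $\sX_x,\sZ_x$ act on the third. Put $\pi(x):=x-e_{d_x}$. Call $x\in\Lambda_L$ \emph{active} if $\pi(x)\in\Lambda_L$ and $\zeta_{\pi(x)}=\zeta_x$. The origin is never active. Define
\begin{equation}\label{eq:model}
A:=\lambda\sum_x\zeta_x+\lambda^2\sum_x\sZ_x+\sum_{x\text{ active}}\sZ_{\pi(x)}\sX_x,\qquad B:=-UAU,\qquad U:=\sX_0.
\end{equation}
The two states are proportional to $e^A$ and $e^B$.

We check that both come from translation-invariant finite-range interactions. The operator $A$ has on-site terms and, for $k=1,2$, the bond terms
\[
b_{x,k}:=\1[d_{x+e_k}=k,\ \zeta_{x+e_k}=\zeta_x]\,\sZ_x\sX_{x+e_k}.
\]
Put $V_x:=2(\lambda^2\sZ_x+b_{x,1}+b_{x,2})$, which acts on $I_x:=\{x,x+e_1,x+e_2\}$. Then $B=-A+V_0$, so $B$ is $-A$ plus a corner term. To produce this term, make the following assignments for every $x\in\ZZ^2$:
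\begin{itemize}
\item $V_x$ to each of the sets $I_x$ and $I_x\cup\{x-e_1,x-e_2\}$;
\item $-V_x$ to each of the sets $I_x\cup\{x-e_1\}$ and $I_x\cup\{x-e_2\}$.
\end{itemize}
The sum over the sets contained in $\Lambda_L$ is
\[
\sum_{x:\,I_x\subseteq\Lambda_L}\big(1-\1[x-e_1\in\Lambda_L]\big)\big(1-\1[x-e_2\in\Lambda_L]\big)V_x=V_0.
\]
Adding constants makes all terms positive semidefinite without changing the states.

The idea is as follows. Without the corner term, the strong field $\lambda^2$ would make the two states extremely easy to distinguish. The corner term largely cancels this effect throughout the cluster of active bonds attached to the origin. But all sites of this cluster have the same sign. So the two states overlap substantially only when almost all signs agree, and then the signs reveal the hypothesis.

\subsection{Proof of Theorem~\ref{thm:counter}}
\label{sec:counter}

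\begin{proof}
Let $\Theta$ be the unitary that flips all signs $\zeta_x$ and applies $\prod_x\sX_x$. It commutes with $U$ and satisfies $\Theta A\Theta=-A$. Thus conjugation by $U\Theta$ exchanges $A$ and $B$. It follows that $\tr e^A=\tr e^B=:\Xi$, and that the convex function $s\mapsto\log\tr e^{sA}e^{(1-s)B}$ is symmetric about $s=\frac12$. Hence
\begin{equation}\label{eq:Chalf}
C(\rho_{1,L},\rho_{2,L})=\log\Xi-\log\tr e^{A/2}e^{B/2}.
\end{equation}
The matrix $A$ has a diagonal entry $(\lambda^2+\lambda)n$. Its norm is at most $(\lambda^2+\lambda+1)n$ and its dimension is $8^n$. Therefore
\begin{equation}\label{eq:Xi}
(\lambda^2+\lambda)n\le\log\Xi\le(\lambda^2+\lambda+4)n.
\end{equation}
Both $A$ and $B$ are block diagonal, with one block of dimension $2^n$ for each of the $4^n$ label configurations.

\textbf{Step 1}: the Chernoff distance is small. Every block contributes a nonnegative amount to $\tr e^{A/2}e^{B/2}$. Keep only the block in which all signs are $+1$ and $\pi$ is the parent map of Lemma~\ref{lem:tree}. In this block $A=\lambda n+K$, where
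\[
K=\lambda^2\sum_x\sZ_x+\sum_{x\ne0}h_x,\qquad h_x:=\sZ_{\pi(x)}\sX_x.
\]
Define linear maps on operators by
\[
\cL_Z:=\tfrac12\sum_x[\sZ_x,\,\cdot\,],\qquad\cL_h:=\tfrac12\sum_{x\ne0}[h_x,\,\cdot\,],\qquad\cL:=\lambda^2\cL_Z+\cL_h.
\]
The contribution of the block is
\[
\tr e^{K/2}Ue^{-K/2}U=\|e^{K/4}Ue^{-K/4}\|_2^2=\|e^{\cL/2}(U)\|_2^2.
\]

Let $\cG$ consist of all the $\sZ_x$ and $h_x$. The only anticommuting pairs in $\cG$ are $(h_x,\sZ_x)$ and $(h_x,h_{\pi(x)})$. Put into $\cG_0$ the $h_x$ with $x_1+x_2$ even and the $\sZ_x$ with $x_1+x_2$ odd, and put the rest into $\cG_1$. Then the elements within each class commute. Only $h_x$ contains $\sX_x$, so no nonempty product of distinct elements is a scalar. By Lemma~\ref{lem:pauli}, the maps $\cL_Z$ and $\cL_h$ preserve the span of the $O_S$ and have nonnegative entries in this basis. Note that $O_\emptyset=U$.

Let $N:=n-1$ and $\tau:=\lambda^{-2}\le\frac12$. Discarding nonnegative terms gives the entrywise inequality
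\begin{equation}\label{eq:entrywise}
e^{\cL/2}=e^{(1/2-\tau)\cL}e^{\tau\cL}\ \ge\ e^{(\lambda^2/2-1)\cL_Z}\,\frac{\tau^N}{N!}\,\cL_h^N.
\end{equation}
Let $O:=O_S$ for $S=\{h_x:x\ne0\}$. Suppose that the $h_x$ are applied to $U$ in an order that lists every site before its children. When $h_x$ is applied, it anticommutes with exactly one factor already present. That factor is $h_{\pi(x)}$, or $U$ if $\pi(x)=0$. So each such order contributes $1$ to the coefficient of $O$ in $\cL_h^N(U)$. By Lemma~\ref{lem:tree}, this coefficient is at least $N!\,e^{-16n}$.

The unitary $O$ anticommutes with every $\sZ_x$. Hence $e^{t\cL_Z}(O)=e^{t\sum_x\sZ_x}O$, and its squared Hilbert--Schmidt norm is at least $e^{2tn}$. Since the basis is orthogonal, \eqref{eq:entrywise} implies
\[
\tr e^{A/2}e^{B/2}\ge\|e^{\cL/2}(U)\|_2^2\ge\lambda^{-4n}e^{-32n}e^{(\lambda^2-2)n}.
\]
Together with~\eqref{eq:Chalf} and~\eqref{eq:Xi}, this proves~\eqref{eq:counterC}.

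\textbf{Step 2}: the error is much smaller. We read the labels and then use the optimal test within the block. By~\eqref{eq:binary}, a block contributes at most $\Xi^{-1}\min_s\tr e^{sA}e^{(1-s)B}$ to the error, where the trace is now over that block.

Fix a block. Let $I$ be the connected component of the origin in the graph with edges $\{x,\pi(x)\}$, $x$ active. Write $|I|=(1-\theta)n$ and $m:=\sum_x\zeta_x$. The signs are constant on $I$, so $|m|\ge(1-2\theta)n$. No term couples the qubits in $I$ to the other qubits. Hence
\[
A=\lambda m+K_I+K',\qquad B=-\lambda m-UK_IU-K',
\]
where $K_I$ acts on $I$ and $K'$ acts on its complement. We have $\|K_I\|\le(1-\theta)\lambda^2n+n$ and $\|K_I\|+\|K'\|\le\lambda^2n+n$.

If $\theta\ge1/\lambda$, choose $s=\frac12$. Then $m$ and $K'$ cancel. By~\eqref{eq:Xi}, the contribution is at most
\[
\Xi^{-1}2^ne^{\|K_I\|}\le(2e)^ne^{-(\lambda+\theta\lambda^2)n}\le(2e)^ne^{-2\lambda n}.
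\]
If $\theta<1/\lambda$, choose the better of $s=0$ and $s=1$. The contribution is at most
\[
\Xi^{-1}2^ne^{-\lambda|m|+\lambda^2n+n}\le(2e)^ne^{-(2\lambda-2\theta\lambda)n}\le(2e)^ne^{-(2\lambda-2)n}.
\]
Summing over the $4^n$ blocks gives $P_e^*\le(8e^3)^ne^{-2\lambda n}\le e^{-(2\lambda-6)n}$. This is~\eqref{eq:counterP}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For sign-free interactions, the multiple Chernoff distance remains the exact error exponent in every dimension and at every positive temperature. For general finite-range interactions on $\ZZ^2$, it can underestimate the exponent by as much as for arbitrary states. The latter is a quantum effect, since all classical interactions are sign-free.

We add three complements. The first says when the exponent is positive.

\begin{proposition}\label{prop:positive}
In Theorem~\ref{thm:main}, suppose that $\Phi_i,\Phi_j$ have finite range and that $\cH_i=\cH_j=\cH$. Then $\overline C_{ij}>0$ if and only if the pressure
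\[
\kappa(t):=\lim_{L\to\infty}\frac1n\log\tr\exp\big((1-t)A_{i,\Lambda_L}+tA_{j,\Lambda_L}\big)
\]
is not an affine function of $t\in[0,1]$.
\end{proposition}

Second, translation invariance is needed only in distribution. The next statement covers, for example, spin glasses with bounded independent nearest-neighbor couplings in a nonnegative transverse field. The realization of the disorder is known to the tester.

\begin{proposition}\label{prop:random}
Let $(T_x)_{x\in\ZZ^\nu}$ be an ergodic measure-preserving action on a probability space, and fix the subspaces $\cH_i$. Let the terms $\Phi_i^\omega(X)\ge0$ depend measurably on $\omega$, with $\Phi_i^\omega(X+x)$ equal to the translate of $\Phi_i^{T_x\omega}(X)$. Assume that $\sum_{X\ni0}|X|^{-1}\sup_\omega\|\Phi_i^\omega(X)\|<\infty$, and that~\eqref{eq:signfree} holds for all $i\ne j$ and all $\omega$. Then the conclusions of Theorem~\ref{thm:main} hold almost surely, with nonrandom $\psi_{ij}$.
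\end{proposition}

Third, for models of transverse-field Ising type, Theorem~\ref{thm:oneshot} gives a finite-size estimate that needs no homogeneity.

\begin{proposition}\label{prop:ising}
Let $\rho_i\propto e^{A_i}$ on $\cH^{\ox\Lambda_L}$, for $i=1,\ldots,r$. Suppose that $A_i$ is a sum of Hermitian terms of norm at most $J$, one for each subset of $\Lambda_L$ of diameter at most $R_0$ in the torus metric. Suppose also that, in a common product basis, the one-site terms have nonnegative off-diagonal entries and all other terms are diagonal. Then
\[
\Big|\log P_e^*(\{p_1\rho_1,\ldots,p_r\rho_r\})+\min_{i\ne j}C(\rho_i,\rho_j)\Big|\le c\,n^{1-\frac1{3\nu+3}},
\]
where $c$ depends only on $\nu,R_0,J,r$ and the prior. If the terms come from translation-invariant interactions of this form, with free or periodic boundary conditions and $L>2R_0$, then also $|\frac1nC(\rho_i,\rho_j)-\overline C_{ij}|\le c/L$.
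\end{proposition}

Several questions remain open. Theorem~\ref{thm:main} concerns local Gibbs states, and we do not know whether it holds for the marginals of infinite-volume equilibrium states when $\nu\ge2$. The example in Theorem~\ref{thm:counter} depends on a corner of the square, so it leaves open whether the Chernoff formula holds for all finite-range interactions on tori. Finally, for general sign-free interactions our proof gives no rate of convergence for $\frac1nC(\rho_{i,L},\rho_{j,L})$.

\appendix
\section{Proofs of Propositions~\ref{prop:positive}--\ref{prop:ising}}

Below, $c$ denotes constants that do not depend on $L$.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Write $A:=A_{i,\Lambda_L}$, $B:=A_{j,\Lambda_L}$ and $D:=B-A$. The limit $\kappa$ exists as in Section~\ref{sec:exponent}, and it is convex. If it is affine, the Golden--Thompson inequality $\tr e^{sA}e^{(1-s)B}\ge\tr e^{sA+(1-s)B}$ gives $\psi_{ij}\ge0$. Hence $\overline C_{ij}=0$.

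Otherwise $\gamma:=\frac12(\kappa(0)+\kappa(1))-\kappa(\frac12)$ is positive. We claim that for all sufficiently small $t>0$, uniformly in $L$,
\begin{equation}\label{eq:reverseGT}
\tr e^Ae^{tD}\le e^{ct^2n}\tr e^{A+tD}.
\end{equation}
The function $G(\tau):=e^{\tau A}e^{\tau tD}$ solves $G'=GK$, where $K(\tau):=e^{-\tau tD}Ae^{\tau tD}+tD$. A $k$-fold commutator of local terms is supported on $O(k)$ sites. So the $k$-fold commutator of $D$ with $A$ has norm at most $nc^{k+1}k!$. It is anti-Hermitian for odd $k$. Hence, for small $t$ and $0\le\tau\le\frac12$, the Hermitian part of $K$ satisfies
\[
\re K(\tau)\le A+tD+ct^2n\1.
\]
Now $G(\frac12)$ is the limit, as $N\to\infty$, of the ordered products $\prod_{k=1}^N\exp\big(\frac1{2N}K(\frac k{2N})\big)$. Apply H\"older's inequality and the bound $\|e^Y\|_p\le\|e^{\re Y}\|_p$, valid for all matrices $Y$ \cite[Theorem IX.3.1]{Bhatia}, with $p=2N$. This gives $\|G(\frac12)\|_2^2\le e^{ct^2n}\tr e^{A+tD}$, which is~\eqref{eq:reverseGT}. The same bound holds with $(B,-D)$ in place of $(A,D)$.

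Measure $D$ and compare the outcome with a threshold. By Markov's inequality, the best threshold makes the sum of the two errors at most
\[
2\big(\tr\rho_{i,L}e^{tD}\cdot\tr\rho_{j,L}e^{-tD}\big)^{1/2}.
\]
Theorem~\ref{thm:main}, equation~\eqref{eq:reverseGT} and the convexity of $\kappa$ now give
\[
\overline C_{ij}\ge\tfrac12\big(\kappa(0)-\kappa(t)+\kappa(1)-\kappa(1-t)\big)-ct^2\ge2\gamma t-ct^2.
\]
This is positive for small $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Define $w$ using the suprema over $\omega$. Lemma~\ref{lem:cut}, the Lipschitz bound and~\eqref{eq:variance} then hold for every $\omega$. So it suffices to verify facts (a) and (b) of Section~\ref{sec:exponent} almost surely.

We use the theorem of Akcoglu and Krengel~\cite{AK}. Let $S_\Lambda$ be integrable random variables indexed by boxes, with $S_{\Lambda+x}=S_\Lambda\circ T_x$ and $\sup_\Lambda\EE S_\Lambda/|\Lambda|<\infty$. If they are superadditive under partitions of a box into boxes, then $S_{\Lambda_L}/n$ converges almost surely.

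Apply this to the logarithms of the partition functions, and to $F_\Lambda(u,v)$ at rational points of $[0,2]^2$. By the Lipschitz bound, $F_{\Lambda_L}/n$ almost surely converges uniformly to a function $f^\omega$. Cutting $\Lambda_{L+1}$ into $\Lambda_L+e$ and single sites gives $f^\omega\ge f^{T_e\omega}$ for each coordinate vector $e$. Both sides have the same distribution, so they agree almost surely. By ergodicity, $f^\omega=f$ is nonrandom. The same argument applies to $\kappa_i$ and $\kappa_j$. This proves (a).

For fixed $\ell$, apply the multiparameter ergodic theorem to the action of $(\ell\ZZ)^\nu$. With the Lipschitz bound, it shows that $F_{L,\ell}/n$ almost surely converges uniformly to a random function $g_\ell$. We have $g_\ell\le f$ by Lemma~\ref{lem:cut}. At each point, $\EE g_\ell=\EE F_{\Lambda_\ell}/\ell^\nu\to f$ by bounded convergence. The functions $f-g_\ell$ are nonnegative and uniformly Lipschitz, so a finite net gives $\EE\max(f-g_\ell)\to0$. By Fatou's lemma, $\liminf_\ell\max(f-g_\ell)=0$ almost surely. This proves (b).
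\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ising}]
Add constants to make all terms positive semidefinite. They then have nonnegative entries. Fix a pair $A:=A_i$, $B:=A_j$, and cut $\Lambda_L$ along a grid of spacing $\ell\le L$. At most $cn/\ell$ terms meet more than one box, and all of them are diagonal. Let $A_0,B_0$ be the sums of the other terms. With $\eta:=cn/\ell$, we have the entrywise inequalities
\[
0\le A_0\le A\le A_0+\eta\1,\qquad0\le B_0\le B\le B_0+\eta\1.
\]
They imply~\eqref{eq:moments}, and also
\begin{equation}\label{eq:twosided}
0\le F-F_0\le4\eta\qquad\text{on }[0,2]^2.
\end{equation}
Take $\ell:=\lceil n^{1/(\nu+1)}\rceil$. By~\eqref{eq:twosided} and~\eqref{eq:variance}, Theorem~\ref{thm:oneshot} applies with $W=cn$ and $\Delta=cn^{\nu/(\nu+1)}$, for a sufficiently large common constant $c$. Then $W^{2/3}\Delta^{1/3}=cn^{1-1/(3\nu+3)}$. Together with~\eqref{eq:pair} and~\eqref{eq:CL}, this proves the first claim.

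In the translation-invariant case, cut $\Lambda_{kL}$ into copies of $\Lambda_L$ and let $k\to\infty$. Equation~\eqref{eq:twosided} gives $0\le f-F_{\Lambda_L}/n\le c/L$, and the partition functions obey the same estimate. This proves the second claim for free boundary conditions. Periodic boundary conditions add diagonal terms of total norm at most $cn/L$, to which the same entrywise comparison applies.
\end{proof}

\end{document}
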